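\documentclass[envcountsame]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,stmaryrd}

\newcommand{\nats}{\mathbb{N}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\tld}{\textsl{TLD-Lite}}
\newcommand{\dd}{\blacklozenge}
\newcommand{\nxt}{{\bigcirc}}
\newcommand{\U}{\mathbin{\mathcal{U}}}
\newcommand{\Sp}{\mathsf{Sp}}
\newcommand{\kk}{\boldsymbol{k}}
\newcommand{\av}{\boldsymbol{a}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Start}{\mathit{Start}}

\begin{document}

\title{Diamond Spectra}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subtitle{How Satisfiability in TLD-Lite Depends on a Common Geometric Parameter}
\institute{}
\maketitle

\begin{abstract}
In the temporal description logic \tld, an ABox assertion can state that the waiting time for an event is geometrically distributed. When all such assertions share one parameter $p$, a knowledge base has a \emph{spectrum}: the set of values of $p$ for which it is satisfiable. We show that a subset of $(0,1)$ is a spectrum iff it is effectively closed and either contains or avoids an interval $[p_0,1)$. For any number of probabilistic assertions, such a threshold $p_0$ can be computed from the knowledge base, and satisfiability above it is decidable. For two assertions we determine all possible boundary points of spectra; the only rational one is $\frac12$.
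\end{abstract}

\section{Introduction}

Temporal DLs~\cite{LWZ,cookbook} describe how a domain evolves, and probabilistic DLs~\cite{GJLS} describe degrees of belief about it. Kovtunova and Pe\~naloza connected the two through the \emph{distribution eventuality} $\dd_\delta$, which says that the time until a property first holds has distribution $\delta$. They introduced it for LTL, with a \textsc{coNExpTime} procedure for one occurrence~\cite{KR}, and then added it to the ABoxes of a temporal \textsl{DL-Lite}~\cite{KP}. For the resulting logic \tld{} they studied satisfiability when all eventualities are geometric with the same parameter $p\ge\frac12$.

In applications, $p$ is seldom known exactly. Suppose that an ontology constrains the failures of several identical machines, whose failure rate has to be estimated. We then want to know which rates are compatible with the ontology. Examples in~\cite{KP} show that the answer can change with $p$, while the criterion given there is the same for all $p>\frac12$. We ask \emph{which sets of parameters a knowledge base can define}. By analogy with first-order logic~\cite{JS}, we call these sets spectra. To our knowledge, the question has not been considered before.

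This paper answers it. Compactness shows that every spectrum is effectively closed. There is exactly one further restriction: satisfiability is constant on some interval $[p_0,1)$ (Theorem~\ref{th:spectra}). For instance, $\{\frac1n\mid n\ge2\}$ is a spectrum, but $\{1-\frac1n\mid n\ge2\}$ is not. The restriction is also effective. Given a knowledge base with any number of eventualities, one can compute a threshold $p_0$ and decide satisfiability above it (Theorem~\ref{th:threshold}). We obtain no elementary complexity bound, and the number of eventualities that we use to define a set depends on the set. With two eventualities, spectra are finite unions of intervals, and we characterise their boundary points (Theorem~\ref{th:two}).

These results also correct a claim of~\cite{KP}. The \textsc{ExpSpace} bound for $p\geq\frac12$ is argued there for two eventualities and stated for any number. In that generality it fails (Remark~\ref{rem:fixed}). Decidability survives when $\frac12$ is replaced by a threshold that depends on the knowledge base.

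For a \emph{finite} linear program that depends rationally on a parameter, stabilisation near a limit value is classical~\cite{Jeroslow}, as is its counterpart for Markov decision processes~\cite{Blackwell}. Our programs are infinite, and our second construction shows that they need not stabilise near any point other than~$1$. They resemble linear constraint loops, whose termination from all real states was recently shown to be decidable~\cite{KOW} and \textsc{coNP}-complete~\cite{ZZG}. That problem has no initial condition, whereas ours does. The methods that we borrow are credited where they are used.

\section{Preliminaries}

We recall the logic of~\cite{KP} and its matrix semantics. Throughout, $0\in\nats$, $q=1-p$, $\one$ is the all-ones vector, and $\|\cdot\|$ is the sum of the absolute values of all entries.

\subsection{Temporal DLs with Distributions}

A \emph{role} $R$ is a flexible or rigid role name, or the inverse of one. \emph{Concepts} are built from $\bot$, concept names and $\exists R$ by Boolean connectives and the LTL operators $\nxt,\Diamond,\Box,\U$, the last three being non-strict. An \emph{ontology} is a finite set of concept inclusions (CIs) and role inclusions (RIs), which must hold at all times. A \emph{temporal interpretation} is an $\nats$-indexed sequence of DL interpretations that agree on the domain, the individual names and the rigid roles.

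A \emph{knowledge base} (KB) $\K$ consists of an ontology and a finite ABox. The ABox contains ordinary assertions $\nxt^n\theta(\av)$ and $\nxt^n\neg\theta(\av)$, where $\theta$ is a concept name or a role, and $d\ge1$ \emph{eventualities} $\nxt^{n_i}\dd\,\theta_i(\av_i)$. The $i$-th \emph{waiting time} of a temporal interpretation is the least $k$ such that $\theta_i(\av_i)$ holds at time $n_i+k$.

All distributions $\delta$ on $\nats$ are assumed to be \emph{complete}, i.e., everywhere positive. We write $\K_\delta$ for $\K$ with every $\dd$ read as $\dd_\delta$. A \emph{model} of $\K_\delta$ is a probability space of temporal interpretations, each satisfying the ontology and the ordinary assertions, in which each of the $d$ waiting times has distribution $\delta$. For the geometric distribution $\delta_p(n)=pq^n$ we write $\K_p$.

\subsection{Matrices and Spectra}

Let $W\subseteq\nats^d$ consist of the tuples of waiting times of the temporal interpretations that satisfy the ontology and the ordinary assertions of $\K$. A \emph{matrix} for $\K$ is a map $M\colon\nats^d\to\reals_{\ge0}$ that vanishes outside $W$. Its $i$-th \emph{marginal} is $n\mapsto\sum_{\kk:\,k_i=n}M(\kk)$.

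\begin{theorem}[{\cite[Theorem~4]{KP}}]\label{th:matrix}
$\K_\delta$ is satisfiable iff there is a matrix for $\K$ all of whose marginals equal $\delta$.
\end{theorem}

We encode $\kk\in\nats^d$ by the word of length $1+\max_ik_i$ whose letter at position $n$ is the non-empty set $\{i\mid k_i\ge n\}$. The next fact is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:regular}
The relation $W$ is definable in monadic second-order logic (MSO) over $(\nats,<)$. A finite automaton accepting the encodings of its tuples can be computed from $\K$.
\end{lemma}

\begin{definition}
The \emph{spectrum} of $\K$ is $\Sp(\K)=\{p\in(0,1)\mid\K_p\text{ is satisfiable}\}$.
\end{definition}

\begin{example}\label{ex:d}
For $d\ge2$, take the CI $A_1\sqcap\dots\sqcap A_d\sqsubseteq\bot$ and the eventualities $\dd A_i(a)$. At most $d-1$ of the events occur at time $0$, so $dp\le d-1$. Conversely, suppose that this inequality holds. Independently at each time, exclude a uniformly random $A_i$ and make each other one true with probability $pd/(d-1)$. This gives a model. The spectrum is thus $(0,1-\frac1d]$, and no threshold is common to all KBs.
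\end{example}

A set $F\subseteq(0,1)$ is \emph{effectively closed} if $(0,1)\setminus F$ is the union of a computable sequence of open, possibly empty, intervals with rational endpoints.

\begin{lemma}\label{lem:closed}
Every spectrum is effectively closed.
\end{lemma}
\begin{proof}
Let $F_m$ be the set of $p$ for which some matrix supported in $[0,m]^d$ has all marginals at most $\delta_p$ and total mass at least $1-dq^{m+1}$. Truncating a matrix shows that $\Sp(\K)\subseteq F_m$. Conversely, if $p$ lies in every $F_m$, a subsequence of the witnesses converges pointwise. Each witness has mass at most $dq^{n+1}$ outside $[0,n]^d$, for every $n$. So the limit has mass $1$, and its marginals equal $\delta_p$. Hence $\Sp(\K)=\bigcap_mF_m$.

Each $F_m$ is closed in $(0,1)$, by compactness, and is defined by a formula of real arithmetic computable from $m$. As real arithmetic is decidable~\cite{Tarski}, we can enumerate the rational intervals that are disjoint from some $F_m$.
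\qed
\end{proof}

\section{Deciding Satisfiability Near Certainty}

We first study $p$ close to $1$. Call $\delta$ \emph{$\varepsilon$-steep} if $\delta(n+1)\le\varepsilon\delta(n)$ for all $n$. Thus $\delta_p$ is $\varepsilon$-steep iff $p\ge1-\varepsilon$.

\subsection{Chains}

\begin{definition}
A \emph{chain at $m$} is a matrix supported in $[0,m]^d$ whose $d$ marginals are all the same function $\nu$, with $\nu(m)=1$.
\end{definition}

For $d=2$, a chain at $m$ exists iff $m$ lies on a directed cycle of the graph $W\cap[0,m]^2$. Chains take the place of the chained pairs of~\cite{KP}. For a given $m$, their existence is a finite linear programming problem.

\begin{lemma}\label{lem:nochain}
If there is no chain at $m$, one can compute a rational $\varepsilon>0$ such that $\K_\delta$ is unsatisfiable for every $\varepsilon$-steep $\delta$.
\end{lemma}
\begin{proof}
Apply Farkas' lemma, treating $\nu(0),\dots,\nu(m-1)$ as free variables. We obtain rationals $\varphi_i(n)$, for $1\le i\le d$ and $n\le m$, such that
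\[
\sum_i\varphi_i(k_i)\ge0\ \text{ for }\kk\in W\cap[0,m]^d,\qquad
\sum_i\varphi_i(n)=\begin{cases}0&n<m,\\-1&n=m.\end{cases}
\]
Put $\varphi_i(n)=0$ for $n>m$, $\Lambda=\sum_i\max_n|\varphi_i(n)|$, and $\varepsilon=1/(\Lambda d+2)$. If all marginals of a matrix $M$ equal an $\varepsilon$-steep $\delta$, then
\[
-\delta(m)=\sum_{\kk}M(\kk)\sum_i\varphi_i(k_i)\ge-\Lambda d\sum_{n>m}\delta(n)\ge-\frac{\Lambda d}{\Lambda d+1}\,\delta(m),
\]
which is impossible.
\qed
\end{proof}

For the converse, we need a uniform bound on the weight that a chain puts on earlier times.

\begin{lemma}\label{lem:sum}
Let $C\ge1$. Suppose that for every $m$ there is a chain $Z_m$ at $m$ whose marginal satisfies $\nu_m(n)\le C^{m-n}$ for all $n<m$. Then $\K_\delta$ is satisfiable for every $\frac1{3C}$-steep $\delta$.
\end{lemma}
\begin{proof}
Consider the equations
\[
\gamma_n=1-\sum_{m>n}\frac{\delta(m)\nu_m(n)}{\delta(n)}\,\gamma_m\qquad(n\in\nats).
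\]
The coefficients in each sum are non-negative and add up to at most $\sum_{j\ge1}3^{-j}=\frac12$. The right-hand sides therefore define a contraction of $[0,1]^\nats$ in the supremum metric. For its fixed point, all marginals of $\sum_m\gamma_m\delta(m)Z_m$ equal $\delta$.
\qed
\end{proof}

In the rest of the section we show that finitely many chains suffice to generate such a family.

\subsection{Flows}

Fix an automaton as in Lemma~\ref{lem:regular}, with one initial state and one final state, the latter without outgoing transitions. Let $E$ be its set of transitions and $N=|E|$. A \emph{flow} is a sequence $x=(x_n)_{n\in\nats}$ of vectors in $\reals^E$, almost all zero, such that
\begin{enumerate}
\item $x_0$ vanishes on transitions that do not leave the initial state;
\item for every non-final state and every $n$, the sum of $x_n$ over its incoming transitions equals the sum of $x_{n+1}$ over its outgoing transitions;
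\item for every $n$, the sum of $x_n$ over the transitions whose letter contains $i$ has the same value $\tau(x_n)$ for all $i$.
\end{enumerate}
Entries may be negative, so the flows form a vector space.

By path decomposition, a non-negative flow is a finite non-negative combination of accepting runs. It thus gives a matrix in which every marginal has mass $\tau(x_n)$ on $[n,\infty)$. Conversely, a chain gives a flow if we choose one accepting run for each tuple. Hence chains at $m$ correspond to non-negative flows that vanish after $m$ and have $\tau(x_m)=1$. In this correspondence $\nu(n)\le\|x_n\|$.

Conditions 2 and 3 do not depend on the time, so flows can be \emph{spliced}: if $x,y$ are flows and $x_t=y_s$, then $x_0,\dots,x_t,y_{s+1},y_{s+2},\dots$ is a flow.

Let $L_m$ be the linear span of the non-negative flows that vanish after $m$, with $L_{-1}=\{0\}$. Let $S_m\subseteq[0,m]\times E$ be the union of their supports. A sum of finitely many of them gives a non-negative $y^m\in L_m$ with support exactly $S_m$. By adding a large multiple of $y^m$, we see that
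\begin{equation}\label{eq:repair}
\text{every flow that vanishes after $m$ and is $\ge0$ outside $S_m$ lies in $L_m$.}
\end{equation}
In particular, $L_m$ is the space of all flows supported in $S_m$. Define
\[
U_{n,m}=\{x_n\mid x\in L_m\}\subseteq\reals^E.
\]
The set $S_m$, a rational choice of $y^m$, and rational bases of $L_m$ and $U_{n,m}$ can all be computed by linear programming.

\subsection{Periodic Extension}

There are infinitely many subspaces of $\reals^E$, so the next lemma does not follow from the pigeonhole principle alone. We first find a long period of time in which only short flows matter. The way we count dimensions is reminiscent of minimal-span bases in trellis theory~\cite{KS}.

\begin{lemma}\label{lem:repeat}
There are $s<t\le H$ such that $U_{s,H}=U_{t,H}$.
\end{lemma}
\begin{proof}
Say that $m$ \emph{reaches} $n$ if $U_{n,m}\ne U_{n,m-1}$. The spaces $U_{n,m}$ increase with $m$, so each $n$ is reached by at most $N$ numbers. The \emph{depth} of a non-empty finite interval $I\subseteq\nats$ is the maximum, over $n\in I$, of the number of $m\in I$ that reach~$n$. Let $j\le N$ be least such that there are arbitrarily long intervals of depth at most~$j$. By minimality, there is $k\ge1$ such that no interval with $k$ elements has depth less than $j$. Choose an interval $I=[h-k,H]$ of depth at most $j$ with
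\[
H-h>2^{N(2k+1)}.
\]

Let $h<m\le H$. If $m$ reached every element of $[m-k,m-1]\subseteq I$, that interval would have depth less than $j$. Hence $U_{n,m}=U_{n,m-1}$ for some $n\in[m-k,m-1]$. Given a non-negative $x\in L_m$, choose $y\in L_{m-1}$ with $y_n=x_n$, and let $x'$ be the flow that follows $x$ up to time $n$ and $y$ afterwards. It vanishes after $m-1$ and is non-negative outside $S_{m-1}$, so $x'\in L_{m-1}$ by~\eqref{eq:repair}. The difference $x-x'\in L_m$ vanishes outside the times $[m-k+1,m]$.

Since the non-negative members of $L_m$ span it, induction on $m$ shows that $L_H$ is spanned by $L_h$ and by members of $L_H$ that each occupy at most $k$ consecutive times. The members of $L_h$ vanish after $h$. So for $h<n\le H$,
\[
U_{n,H}=\bigl\{x_n\bigm| x\text{ is a flow supported in }S_H\cap([n-k,n+k]\times E)\bigr\}.
\]
Here $n-k\ge1$, so Condition 1 imposes nothing on these flows. The right-hand side therefore depends only on the pattern $\{(i,e)\mid |i|\le k,\ (n+i,e)\in S_H\}$. There are at most $2^{N(2k+1)}$ patterns, and so two times $s<t$ in $[h+1,H]$ have the same one.
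\qed
\end{proof}

We now splice along this repetition and remove negative entries by adding a multiple of a non-negative solution. A repair of this kind is used for integer loops in~\cite[Lemma~7]{ZZG}, where it is attributed to Wang and Tan.

\begin{lemma}\label{lem:pump}
Let $s<t\le H$ and $U_{s,H}=U_{t,H}$. If there is a chain at every $m\le H$, then the hypothesis of Lemma~\ref{lem:sum} holds with a computable $C$.
\end{lemma}
\begin{proof}
Put $U=U_{s,H}$ and $\pi=t-s$. Since $U=U_{t,H}$, we can compute a rational linear map $\rho\colon U\to L_H$ with $\rho(u)_t=u$. Its values are supported in $S_H$. So we can also compute $\kappa\geq0$ such that $\rho(u)+\kappa\|u\|y^H\ge0$ for all $u\in U$.

Let $x$ be a non-negative flow with $x_s\in U$. Define
\[
\Phi x=\bigl(\rho(x_s)_0,\dots,\rho(x_s)_t,\;x_{s+1},x_{s+2},\dots\bigr)+\kappa\|x_s\|\,y^H.
\]
This is a non-negative flow. Up to time $t$ it agrees with a member of $L_H$. Thus $(\Phi x)_s\in U$, and $\Phi$ can be applied again. Moreover,
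\begin{equation}\label{eq:shift}
(\Phi x)_n=x_{n-\pi}\ \text{ for }n>H,\qquad\text{and}\qquad\|\Phi x\|\le\Lambda\|x\|
\end{equation}
for a computable $\Lambda\ge1$ that is independent of $x$.

For $m\le H$, let $x^m$ be a rational flow of a chain at $m$. It lies in $L_H$, so $x^m_s\in U$. Increase $\Lambda$ so that $\|x^m\|\le\Lambda$ for these $m$. For $m>H$, put $x^m=\Phi x^{m-\pi}$. By~\eqref{eq:shift} and induction, $x^m$ vanishes after $m$, $\tau(x^m_m)=1$, and $\|x^m\|\le\Lambda^{m+1}$. In particular, $x^m$ gives a chain at $m$.

Finally, let $n<m$. While $n>H$, subtracting $\pi$ from both $n$ and $m$ changes neither $x^m_n$ nor $m-n$. So in bounding $\|x^m_n\|$ we may assume $n\le H$, and then
\[
\|x^m_n\|\le\Lambda^{H+1+(m-n)}\le C^{m-n}\qquad\text{for }C=\Lambda^{H+2}.
\]
As $\nu_m(n)\le\|x^m_n\|$, this proves the lemma.
\qed
\end{proof}

\begin{theorem}\label{th:threshold}
Given a \tld{} KB $\K$ with any number of eventualities, one can decide whether it has a chain at every $m\in\nats$. One can also compute a rational $\varepsilon\in(0,1)$ such that, for every $\varepsilon$-steep $\delta$, this property is equivalent to the satisfiability of $\K_\delta$. In particular, $\Sp(\K)$ either contains or avoids $[1-\varepsilon,1)$, and it is decidable which.
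\end{theorem}
\begin{proof}
Search for $s<t\le H$ with $U_{s,H}=U_{t,H}$; the search ends by Lemma~\ref{lem:repeat}. Then test for a chain at each $m\le H$. If one is missing, apply Lemma~\ref{lem:nochain}. Otherwise, apply Lemmas~\ref{lem:pump} and~\ref{lem:sum}.
\qed
\end{proof}

\section{Characterising Spectra}

We now show that Lemma~\ref{lem:closed} and Theorem~\ref{th:threshold} give the only restrictions on spectra. The KB that we construct reads the first three values of $\delta_p$ and tests them against a computable list of inequalities.

\subsection{Exchange Systems}

An \emph{exchange system} has a finite set $X_t$ of non-negative real variables for each time $t\in\nats$, and a set of \emph{exchanges}. An exchange between times $t\ne t'$, where $|t-t'|\le3$, is an equation
\[
\sum_{u\in Y}u=\sum_{u\in Y'}u\qquad\text{with }Y\subseteq X_t,\ Y'\subseteq X_{t'}.
\]
We require periodicity: the system consists of finitely many variables and exchanges, together with the shifts of some of them by $2,4,6,\dots$ time points. A \emph{$\delta$-solution} satisfies all exchanges and has $\sum_{u\in X_t}u=\delta(t)$ for all $t$.

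Linear equations can be expressed through marginals, as in the universality theorem for finite transportation polytopes~\cite{DO}. The following simple version suffices here.

\begin{lemma}\label{lem:exchange}
For every exchange system there is a KB $\K$, without roles and with one individual name, such that $\K_\delta$ is satisfiable iff the system has a $\delta$-solution.
\end{lemma}
\begin{proof}
Give each unshifted exchange its own colour, and give each family of shifts two colours of its own, used alternately. Name the colours $2,\dots,d$. Distinct exchanges of one colour have no time in common.

To a variable $u\in X_t$ assign a tuple $\kk(u)$ with $k_1=t$. For $i\ge2$, put $k_i=t'$ if $u$ occurs in an exchange of colour $i$ between $t$ and $t'$, and $k_i=t$ otherwise. Let $W$ be the set of these tuples. Placing the value of each $u$ on $\kk(u)$, and adding the values on equal tuples, turns an assignment into a matrix supported in $W$. Every such matrix arises in this way.

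The first marginal at $t$ is $\sum_{u\in X_t}u$. The $i$-th marginal at $t$ is the same unless $t$ is a time of an exchange of colour $i$. In that case, the two marginals differ by the difference of the two sides of this exchange. So all marginals equal $\delta$ iff the assignment is a $\delta$-solution.

It remains to define $W$ by a KB. By periodicity, $W=W_0\cup(W_1+4\nats\one)$ for finite sets $W_0,W_1$. Let $C_{\kk}=\bigsqcap_i\bigl(\nxt^{k_i}A_i\sqcap\bigsqcap_{j<k_i}\nxt^j\neg A_i\bigr)$. Take the ABox $\{\Start(a),\dd A_1(a),\dots,\dd A_d(a)\}$ and the CIs
\[
\Start\sqsubseteq B\sqcup\bigsqcup_{\kk\in W_0}C_{\kk},\qquad
B\sqsubseteq\Bigl(\nxt^4B\sqcap\bigsqcap_{i\le d,\;j<4}\nxt^j\neg A_i\Bigr)\sqcup\bigsqcup_{\kk\in W_1}C_{\kk}.
\]
The tuples of finite waiting times are exactly those in $W$, and Theorem~\ref{th:matrix} applies.
\qed
\end{proof}

\subsection{Linear Verifiers}

Fix a computable sequence $(\alpha_k,\beta_k,\gamma_k)_{k\in\nats}$ in $\nats^3$. Call $z=(z_0,z_1,z_2)\in\reals^3_{\ge0}$ \emph{good} if $\alpha_kz_0-\beta_kz_1+\gamma_kz_2\ge0$ for all $k$. We test goodness by a time-invariant linear system. The proof combines three standard ideas: piecewise linear maps simulate machines~\cite{SS}, optimal solutions of linear programs simulate computations~\cite{DLR}, and optimality can be expressed by requiring a zero duality gap.

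\begin{lemma}\label{lem:verifier}
For every rational $\eta>0$ there are integer matrices $D_0,D,D'$ and a constant $C$ with the following property. The system
\begin{equation}\label{eq:verifier}
w_n\ge0,\qquad D_0w_0=0,\qquad Dw_n=D'w_{n+1}\qquad(n\in\nats)
\end{equation}
has a solution in which $w_0$ begins with $z$ iff $z$ is good. In that case, it has one with $\|w_n\|\le C\eta^n\|z\|$ for all $n$.
\end{lemma}
\begin{proof}
\emph{The machine.} Counter machines compute all computable functions~\cite{Minsky}. So there is a deterministic one that runs forever, with each state $i$ labelled by a linear form $\ell_i\in\{0,\pm z_0,\pm z_1,\pm z_2\}$, such that the non-zero labels along the run spell the concatenation of the words
\[
(z_0)^{\alpha_k}(z_2)^{\gamma_k}(-z_1)^{\beta_k}(z_1)^{\beta_k}(-z_2)^{\gamma_k}(-z_0)^{\alpha_k},\qquad k=0,1,\dots
\]
A vector $z\ge0$ is good iff all partial sums of the labels are non-negative.

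Represent a configuration by a vector $x$ that lists the indicators of the states and the values of the counters. Let $x^\circ$ be the initial configuration. For a state $i$ that tests a counter $c$, put $y(i)=\max(0,x(i)-x(c))$. Then $y(i)$ indicates that the zero branch of $i$ is taken, and $x(i)-y(i)$ that the other branch is taken. The run is therefore given by
\[
x_0=x^\circ,\qquad y_n=\max(0,Vx_n),\qquad x_{n+1}=Px_n+Qy_n
\]
for some integer matrices $P,Q,V$. Each $y_n$ is zero or a standard basis vector.

\emph{The constraints.} Let the integer $\omega\ge1$ bound the operator norms of $P,Q,V$ for $\|\cdot\|$, and hence those of their transposes for $\|\cdot\|_\infty$. Put $\sigma=1/(4\omega^2)$. Assume for now that $\|z\|=1$. Consider the following linear constraints on real vectors $x_n,y_n,\lambda_n,\mu_n,\xi_n$ and reals $v_n,h_n$, for all $n$ and all states $i$:
\begin{gather}
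x_0=x^\circ,\quad x_{n+1}=Px_n+Qy_n,\quad Vx_n\le y_n,\quad 0\le y_n\le\one;\label{eq:primal}\\
\lambda_n,\mu_n\ge0,\quad \lambda_n+\mu_n=2\cdot\one-\sigma Q^{\top}\xi_{n+1};\label{eq:mult}\\
\xi_n=\sigma P^{\top}\xi_{n+1}-V^{\top}\mu_n,\quad\|\xi_n\|_\infty\le4\omega;\label{eq:dual}\\
v_n=2\langle\one,y_n\rangle+\sigma v_{n+1},\quad0\le v_n\le4;\label{eq:value}\\
v_0+\langle\xi_0,x^\circ\rangle=0;\label{eq:gap}\\
h_0=0,\quad h_n\ge0,\quad|h_{n+1}-h_n-\ell_i|\le2-2x_n(i).\label{eq:register}
\end{gather}
Under \eqref{eq:primal}--\eqref{eq:value}, the number $g_n=\langle\lambda_n,y_n\rangle+\langle\mu_n,y_n-Vx_n\rangle$ is a sum of non-negative terms. Substitution gives
\begin{align*}
g_n&=2\langle\one,y_n\rangle+\langle\xi_n,x_n\rangle-\sigma\langle\xi_{n+1},Px_n+Qy_n\rangle\\
&=\bigl(v_n+\langle\xi_n,x_n\rangle\bigr)-\sigma\bigl(v_{n+1}+\langle\xi_{n+1},x_{n+1}\rangle\bigr).
\end{align*}
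The sequences $v_n$ and $\xi_n$ are bounded, and $\|x_n\|=O((2\omega)^n)$ by~\eqref{eq:primal}. So the discounted sum telescopes:
\begin{equation}\label{eq:telescope}
\sum_n\sigma^ng_n=v_0+\langle\xi_0,x^\circ\rangle.
\end{equation}

\emph{Soundness.} If all constraints hold, then \eqref{eq:gap} and~\eqref{eq:telescope} give $g_n=0$ for all $n$. Also $\|\sigma Q^\top\xi_{n+1}\|_\infty\le1$, so $\lambda_n+\mu_n\ge\one$. Thus in each coordinate one of $y_n$ and $y_n-Vx_n$ vanishes. Together with~\eqref{eq:primal}, this means $y_n=\max(0,Vx_n)$, and $(x_n)$ is the run of the machine. Now~\eqref{eq:register}, applied to the current state, shows that the $h_n$ are the partial sums of the labels. Hence $z$ is good.

\emph{Completeness.} Let $z$ be good. Take $x_n,y_n$ from the run, let $h_n$ be the partial sums, and put $v_n=2\sum_{j\ge0}\sigma^j\langle\one,y_{n+j}\rangle$. Then \eqref{eq:primal}, \eqref{eq:value} and~\eqref{eq:register} hold. Let $Y_n$ be the diagonal matrix with diagonal $y_n$. The right-hand sides of
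\[
\xi_n=\sigma\bigl(P^\top+V^\top Y_nQ^\top\bigr)\xi_{n+1}-2V^\top y_n\qquad(n\in\nats)
\]
define a contraction on bounded sequences, with factor at most $\sigma(\omega+\omega^2)\le\frac12$. Its fixed point has $\|\xi_n\|_\infty\le4\omega$. Let $r_n=2\cdot\one-\sigma Q^\top\xi_{n+1}\ge\one$, and put $\mu_n=Y_nr_n$ and $\lambda_n=r_n-\mu_n$. Then \eqref{eq:mult} and~\eqref{eq:dual} hold. The vector $\lambda_n$ vanishes where $y_n$ is $1$, and $\mu_n$ is non-zero only where $y_n$ and $Vx_n$ are both $1$. So every $g_n$ is $0$, and~\eqref{eq:telescope} gives~\eqref{eq:gap}. All variables with index $n$ have size $O(n+1)$, uniformly in $z$.

\emph{Normal form.} Multiply each constant term by $z_0+z_1+z_2$. (In~\eqref{eq:gap}, $x^\circ$ is a vector of coefficients and is left unchanged.) By scaling, the resulting homogeneous system is correct for all non-zero $z\ge0$; for $z=0$ it has the zero solution. Keep a copy of $z$ at every index, write signed variables as differences of non-negative ones, and add slack variables to the inequalities. Finally, let $w_n$ be the vector of variables with index $n$ multiplied by $(\eta/2)^n$, and clear denominators. This gives~\eqref{eq:verifier} and the stated bound.
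\qed
\end{proof}

\subsection{Arbitrarily Many Eventualities}

\begin{theorem}\label{th:spectra}
A set $F\subseteq(0,1)$ is the spectrum of a \tld{} KB iff it is effectively closed and either contains or avoids $[p_0,1)$ for some $p_0\in(0,1)$. The KB can be chosen without roles and with one individual name.
\end{theorem}
\begin{proof}
Necessity follows from Lemma~\ref{lem:closed} and Theorem~\ref{th:threshold}. For sufficiency, choose an integer $J\ge3$ such that $F$ contains $[1-\frac2J,1)$ (the \emph{positive case}) or avoids it. Write
\[
\{1-p\mid p\in(0,1)\setminus F\}=\bigcup_k(a_k,b_k)
\]
for a computable sequence of rational intervals, with empty intervals written as $(1,1)$. Let $\alpha_k-\beta_kq+\gamma_kq^2$ be a positive multiple of $(q-a_k)(q-b_k)$ with integer coefficients. Then
\begin{equation}\label{eq:good}
p\in F\quad\text{iff}\quad(p,pq,pq^2)\text{ is good.}
\end{equation}
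The good vectors form a convex cone that contains $(1,0,0)$ and $(0,0,1)$. In the positive case it also contains $(J,1,0)$, because $a_k,b_k\ge\frac2J$ implies $Ja_kb_k\ge a_k+b_k$.

Apply Lemma~\ref{lem:verifier} with $\eta=J^{-2}$. We build an exchange system that depends on an integer $K$, to be fixed below. To \emph{tie} two variables, or sums of variables, means to equate them by an exchange.
\begin{enumerate}
\item Place the entries of $w_n$ at time $2n+3$.
\item Write each equation of $Dw_n=D'w_{n+1}$, and for $n=0$ also of $D_0w_0=0$, as an equality between two sums of variables, with repetitions allowed. For each occurrence of a variable, create a copy at time $2n+4$ and tie it to the original. Create one more variable at time $2n+3$, and tie it to the sum of the copies on each of the two sides.
\item For $t=0,1,2$, create $K$ variables at time $t$, each tied to the entry $z_t$ of $w_0$.
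\item At each time $t\ne1$, create a variable $s_t$ that occurs in no exchange.
\item In the positive case, create a variable $u$ at time $1$, and $J$ variables at time $0$, each tied to $u$. In the other case, read $u$ as $0$ below.
\end{enumerate}
The exchanges of step 2 express exactly~\eqref{eq:verifier}. For $\delta_p$, the conditions on the total mass at times $0,1,2$ become
\[
(p,pq,pq^2)=Kz+u\,(J,1,0)+(s_0,0,s_2).
\]
In a $\delta_p$-solution, all three summands on the right are good. So $p\in F$ by~\eqref{eq:good}.

Conversely, let $p\in F$, and suppose first that $q\ge\frac1J$. Put $z=(p,pq,pq^2)/K$ and $u=s_0=s_2=0$. Take a solution of~\eqref{eq:verifier} with $\|w_n\|\le3CpJ^{-2n}/K$. At each of the times $2n+3$ and $2n+4$, the variables from steps 1 and 2 sum to at most $C'pJ^{-2n}/K$, where $C'$ is independent of $n$, $p$ and $K$. The value of $\delta_p$ at these times is at least $pJ^{-2n-4}$. So if we fix $K\ge C'J^4$, the variables $s_t$ can take up the remaining mass.

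If $q<\frac1J$, we are in the positive case. Put $u=pq$ and $w_n=0$ for all $n$. Since $Ju\le p$, the variables $s_t$ again complete a $\delta_p$-solution. Lemma~\ref{lem:exchange} now gives a KB with spectrum $F$.
\qed
\end{proof}

\begin{example}
Some KB is satisfiable exactly for $p=1/\pi$. Another is satisfiable exactly on the middle-thirds Cantor set of $[\frac12,\frac34]$, and a third exactly when $1/p$ is a prime. No KB is satisfiable exactly when $1/(1-p)$ is a prime.
\end{example}

\begin{remark}\label{rem:fixed}
The construction is effective, given $J$, the case, and a program for the intervals. Fix a rational $p\in(0,1)$. From a Turing machine we can thus compute a KB whose spectrum is $\emptyset$ if the machine halts and $\{p\}$ otherwise. So with an unbounded number of eventualities, satisfiability at $p$ is undecidable, and~\cite[Theorem~13]{KP} does not hold in that generality.
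\end{remark}

\subsection{Two Eventualities}

With one eventuality, the spectrum is $(0,1)$ if $W=\nats$ and empty otherwise. For two, we use Strassen's theorem~\cite{Strassen} in the following form. A matrix supported in $W\subseteq\nats^2$ with both marginals $\delta$ exists iff $\delta(X)\le\delta(Y)$ for every \emph{closed pair} $X,Y\subseteq\nats$, that is, every pair such that $(k_1,k_2)\in W$ and $k_1\in X$ imply $k_2\in Y$.

\begin{example}
Take the CIs $T\equiv\neg H$ and the ABox $\{\dd H(a),\nxt\dd T(a)\}$. This KB is satisfiable at $\frac12$ and not at $\frac15$~\cite[Examples~10 and~11]{KP}. The value $k_1=0$ allows every $k_2$, the value $k_1=1$ allows all $k_2\ge1$, and $k_1\ge2$ forces $k_2=0$. The only non-trivial inequality is $q^2\le p$, so the spectrum is $[\frac{3-\sqrt5}2,1)$.
\end{example}

Let $\mathcal{B}$ be the set of non-zero power series whose coefficients lie in $\{-1,0,1\}$ and are ultimately periodic. Each is a rational function, and so has finitely many zeros in $(0,1)$.

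\begin{theorem}\label{th:two}
The spectrum of a KB with two eventualities is a finite union of intervals and points. A number $p\in(0,1)$ is a boundary point of some such spectrum iff $1-p$ is a zero of a series in $\mathcal{B}$. Every such $p$ is at most $\frac12$, and the only rational one is $\frac12$.
\end{theorem}
\begin{proof}
View closed pairs as infinite words over $\{0,1\}^2$. They form a topologically closed language, which is $\omega$-regular by Lemma~\ref{lem:regular}. Take a B\"uchi automaton for it, with one initial state, and delete the states from which nothing is accepted. Since the language is closed, it consists of the labels of all infinite paths from the initial state.

Give a transition with letter $(b,b')$ the weight $b'-b$. Then $(\delta_p(Y)-\delta_p(X))/p$ is the $q$-discounted weight of a path labelled $(X,Y)$. By Bellman's equation, the minimum weight is attained by a path that always leaves a given state by the same transition. There are finitely many such paths, and each is ultimately periodic. Hence there are $f_1,\dots,f_r\in\mathcal{B}$, with $r\ge0$, such that
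\[
\Sp(\K)=\{p\mid f_j(1-p)\ge0\text{ for all }j\}.
\]
This proves the first claim, and shows that some $f_j(1-p)$ vanishes at each boundary point.

Conversely, let $f\in\mathcal{B}$, and let $X$ and $Y$ be the positions of its coefficients $-1$ and $1$. With a lasso of CIs $S_j\sqsubseteq\nxt S_{j'}$, started by $S_0(a)$, we can force concept names $B_X$ and $B_Y$ to hold of $a$ exactly on $X$ and $Y$. Add $\Start(a)$, $\dd A_1(a)$, $\dd A_2(a)$ and
\[
\Start\sqcap\bigl(\neg A_1\U(A_1\sqcap B_X)\bigr)\equiv\Start\sqcap\bigl(\neg A_2\U(A_2\sqcap B_Y)\bigr).
\]
Then $W=\{\kk\mid k_1\in X\Leftrightarrow k_2\in Y\}$, so $\K_p$ is satisfiable iff $\delta_p(X)=\delta_p(Y)$, that is, iff $f(q)=0$. This spectrum is finite, and each of its elements is a boundary point.

Finally, let $f(q)=0$. After division by a power of the variable, $f$ has constant term $\pm1$. Hence $1\le q/(1-q)$, which means $p\le\frac12$. If $\ell$ is an eventual period of the coefficients, then $(1-x^\ell)f(x)$ is an integer polynomial with constant term $\pm1$. So $1/q\in(1,2]$ is an algebraic integer, and it equals $2$ if it is rational. This value is attained for $f(x)=1-x-x^2-\cdots$.
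\qed
\end{proof}

\section{Conclusions}

We have determined how satisfiability in \tld{} can depend on a common geometric parameter. Away from $1$, the dependence can be that of any effectively closed set. Near $1$ it disappears, and satisfiability becomes a decidable property of chains. The latter result holds for every sufficiently steep common distribution.

Two quantitative questions remain open. The proof of Lemma~\ref{lem:repeat} gives no elementary bound on $H$, and we do not know the complexity of satisfiability above the threshold. We also do not know which spectra arise with a fixed number $d\ge3$ of eventualities. A further direction is to give each eventuality its own parameter and to describe the resulting subsets of $(0,1)^d$.

\appendix

\section{Reduction to Monadic Second-Order Logic}\label{app}

We prove Lemma~\ref{lem:regular} by the usual unravelling argument for temporal \textsl{DL-Lite}~\cite{cookbook,KP}, keeping the waiting times as free variables. We consider only the concept names and individual names of $\K$, and its roles together with their inverses.

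A \emph{link} assigns a set $\ell(R)\subseteq\nats$ to every role $R$, subject to two conditions. Each RI $R\sqsubseteq R'$ requires $\ell(R)\subseteq\ell(R')$ and $\ell(R^-)\subseteq\ell(R'^-)$. If $R$ is a rigid role name or the inverse of one, then $\ell(R)\in\{\emptyset,\nats\}$. Links are closed under intersection.

A \emph{trace} $t$ assigns a subset of $\nats$ to every concept name and every $\exists R$. Let $X$ be a family of sets $X_R=X_{R^-}\subseteq\nats$. A trace $t$ is \emph{$X$-admissible} if it satisfies the CIs, read as LTL formulas, at all times, the map $R\mapsto t(\exists R)$ is a link, and $t(\exists R)\subseteq X_R$ for all $R$.

We claim that $\kk\in W$ iff there are a family $X$, an $X$-admissible trace $t_a$ for each individual name $a$, and a link $\ell_{ab}$ for each pair of names, such that
\begin{enumerate}
\item for all $R$ and $n\in X_R$, some $X$-admissible trace $t$ has $n\in t(\exists R)$;
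\item $\ell_{ab}(R)=\ell_{ba}(R^-)\subseteq t_a(\exists R)$ for all $a,b,R$;
\item the $t_a$ and $\ell_{ab}$ satisfy the ordinary assertions and have waiting times $\kk$.
\end{enumerate}
Given a temporal interpretation that witnesses $\kk\in W$, let $X_R$ be the set of times at which $R$ is non-empty, and read off the traces and links.

Conversely, start from the named individuals with their traces and links. For each element $u$ with trace $t$, each role $R$ and each $n\in t(\exists R)$, use Condition 1 to add a fresh element $v$ with an admissible trace $t'$ such that $n\in t'(\exists R^-)$. Connect $u$ to $v$ by the least link $\ell$ with $n\in\ell(R)$, and repeat for the new elements. Both $S\mapsto t(\exists S)$ and $S\mapsto t'(\exists S^-)$ are links that contain $n$ at $R$, so both contain $\ell$. In the limit, each element therefore satisfies $\exists S$ exactly at the times given by its trace. All inclusions and rigidity conditions hold, and so $\kk\in W$.

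Traces, links and $X$ are finite tuples of subsets of $\nats$, and LTL is expressible in MSO. The claim thus gives an MSO definition of $W$ that is computable from $\K$. By B\"uchi's theorem~\cite{Buchi}, MSO-definable languages are effectively $\omega$-regular. So we can compute a B\"uchi automaton for the encodings of the tuples of $W$ followed by $\emptyset^\omega$. Declare final the states from which $\emptyset^\omega$ is accepted, and delete the transitions labelled $\emptyset$. This is the required finite automaton.
\qed

\end{document}
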